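# Shape-Independent Convergence of the Decomposition Method on Every Polytope on Which Pairs Certify Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition method with working sets of size two can solve all convex quadratic problems over a polytope only if every non-optimal point can be improved by changing two variables. We show that this necessary condition already implies fast convergence. On every such polytope in $\mathbb{R}^m$, a gradient selection that accounts for the feasible step length reduces the error from $\Delta_0$ to $\varepsilon$ in $O(m^2\log(\Delta_0/\varepsilon)+LD^2/\varepsilon)$ iterations. Here $L$ is the largest diagonal entry of the Hessian and $D$ is the $\ell_1$-diameter. The bound holds from any feasible point and does not depend on the number, coefficients or conditioning of the constraints. We also prove two limitations. On this class, the classical selection of most violating pairs can converge to a non-optimal point. For working sets of size three, no bound of this kind holds for any selection, and greedy selections can need superpolynomially many iterations in dimension nine.

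## 1 Introduction

Training a support vector machine (SVM) leads to a problem of the form

$$\min_x\ f(x):=\tfrac12x^\top Qx+c^\top x\quad\text{s.t. } x\in R, \tag{1}$$

where $Q\in\mathbb{R}^{m\times m}$ is positive semi-definite and $R$ is a polytope. For C-support-vector classification (C-SVC), $R$ is a box cut by one hyperplane. Since $Q$ is large and dense, (1) is commonly solved by decomposition: each iteration optimizes over a small working set of variables and leaves the others fixed [2, 3]. The classical selection takes the pairs of indices that violate the KKT conditions most [2, 4]. Lin proved its convergence under a regularity assumption on $Q$ [5].

List [1] asked how far this approach reaches. He extended it to regions $\{l\le x\le u,\ Ax=b\}$ that are *decomposable by pairing*, meaning that pairwise linearly independent columns of $A$ are linearly independent. For working sets of size $q$ he proved convergence when all principal submatrices of $Q$ of order at most $q$ are nonsingular. He left open the removal of this assumption and the speed of convergence.

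Many rates are now known. Following Hush and Scovel [6], List and Simon obtained polynomial bounds for boxes with several equality constraints, using working sets that grow with the number of equations [7]. They later analyzed selections close to those used in software [8]. Further rates are due to Tseng and Yun [9], Necoara and Patrascu [10], Beck [11], and Ramesh et al. [12]. In all of these works the feasible region is a box intersected with an affine subspace. There, the difference of two feasible points splits into sign-compatible elementary vectors [13]. Each of them is automatically a feasible step, because every inequality involves only one variable.

Pairs suffice on many other regions. For example, consider an SVM without offset that weights the $k$-th largest hinge loss by $\omega_k$, where $\omega_1\ge\dots\ge\omega_m\ge0$. Its dual region is the polymatroid

$$\Big\{x\ge0\ \Big|\ \sum_{i\in S}x_i\le\omega_1+\dots+\omega_{|S|}\ \text{ for all } S\subseteq\{1,\dots,m\}\Big\},$$

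which can have exponentially many facets. The results above give no rate for pairs on such a region. Frank–Wolfe methods apply to all polytopes, but they may change every variable in each step, and their standard linear rates involve a geometric condition number [14].

### 1.1 Aim of this paper

We study the largest possible class: all polytopes on which every non-optimal point can be improved by a pair. We call them *pairable*. They coincide with the bounded *polybasic polyhedra* of Fujishige, Makino, Takabatake and Kashiwabara [15]. The class contains the regions of [1], polymatroids, submodular base polytopes, bisubmodular polytopes, and the sets of node balances of capacitated flows with gains.

Our results are the following.

1. In a pairable polytope, the difference of any two points $x,y$ is a sign-compatible sum of $m(m-1)$ pair steps, each of which is feasible from $x$ *at full length* (Theorem 2).
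2. Hence the decomposition method has a polynomial iteration bound on every pairable polytope, for a greedy selection and for two randomized ones (Theorem 3). Convergence is linear for every positive semi-definite $Q$. For positive definite $Q$, the linear rate does not depend on the polytope.
3. The selection of [1] has to be changed for this purpose. On a pairable polytope it can converge to a non-optimal point, even if $Q$ is the identity (Theorem 1).
4. The phenomenon is specific to pairs. If it is only known that triples certify optimality, no selection has a bound of this kind (Theorem 4).

For submodular base polytopes, the first statement can be obtained from standard arguments on exchange capacities [16], and we do not claim that case as new. Those arguments rest on set functions and on the fixed directions $e_j-e_i$. A general pairable polytope has neither, since the edges belonging to one pair of variables can have arbitrarily many slopes. To our knowledge, no iteration bound independent of the polytope has been published for this class.

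## 2 Definitions and Notations

### 2.1 Notations

Throughout, $m\ge2$ and $R\subset\mathbb{R}^m$ is a nonempty polytope, not necessarily of full dimension. The unit vectors are $e_1,\dots,e_m$. A vector is *$q$-sparse* if it has at most $q$ nonzero entries. The cone of feasible directions at $x$ is $T(x)$.

The optimal value of (1) is $f^*$, the set of optimal solutions is $X^*$, and $f(x)-f^*$ is the *error* of $x$. We put $L:=\max_iQ_{ii}$. Since $|Q_{ij}|\le L$,

$$f(x+d)\le f(x)+\nabla f(x)^\top d+\tfrac L2\|d\|_1^2. \tag{2}$$

### 2.2 Subproblems, Decomposition and Pairable Polytopes

**Definition 1 (Subproblem).** For $x\in R$ and $B\subseteq\{1,\dots,m\}$, the *subproblem* induced by $B$ is to minimize $f(x+d)$ subject to $x+d\in R$ and $\operatorname{supp}d\subseteq B$. The resulting decrease of $f$ is the *gain* of $B$ at $x$.

**Algorithm 1 (Decomposition Method).** Start from any $x^0\in R$. For $k=0,1,\dots$:

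1. Select a working set $B^k$.
2. Take any optimal solution $d$ of the subproblem induced by $B^k$ at $x^k$, and set $x^{k+1}:=x^k+d$.

**Definition 2.** $R$ is *$q$-certifiable* if, for every convex quadratic $f$ and every non-optimal $x\in R$, some working set of size at most $q$ has positive gain. A 2-certifiable polytope is called *pairable*.

If $R$ is not $q$-certifiable, then for some objective and some starting point Algorithm 1 fails with all selections of size $q$. To see this, add a term $\|x-x^0\|_2^2$ to an objective for which $x^0$ violates the definition. Then $x^0$ is still not optimal, and the method never moves.

**Lemma 1.** *The following are equivalent.*

*(a) $R$ is $q$-certifiable.*

*(b) For every $x\in R$, the cone $T(x)$ is generated by $q$-sparse vectors.*

*(c) Every edge direction of $R$ is $q$-sparse.*

*Proof.* (a)⇒(b). The cone $K$ generated by the $q$-sparse vectors of $T(x)$ is a finite sum of polyhedral cones, hence closed. If $K\ne T(x)$, some linear function is nonnegative on $K$ and negative somewhere on $T(x)$. This objective violates (a).

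(b)⇒(a). At a non-optimal point some feasible direction is a descent direction. Then so is one of the generators.

(b)⇒(c). The edges at a vertex $v$ span the extreme rays of $T(v)$.

(c)⇒(b). Write $x=\sum_v\lambda_vv$ as a convex combination of vertices with all $\lambda_v>0$. For $y\in R$ we have $y-x=\sum_v\lambda_v(y-v)$, and $y-v$ is a nonnegative combination of edge vectors $v'-v$. These lie in $T(x)$, because $x+\lambda_v(v'-v)\in R$. □

For $q=2$, condition (c) is the definition of a polybasic polytope in [15].

## 3 Gradient Selection

We first show that KKT violations alone are not a safe guide on pairable polytopes (Sec. 3.1). We then prove that a pair with enough room to move always exists (Sec. 3.2), and define selections that exploit this (Sec. 3.3).

### 3.1 KKT-violating pairs

Suppose that all edges of $R$ are parallel to vectors $e_j-e_i$. The selection of [1] then carries over directly. A pair $(i,j)$ is a candidate if $e_j-e_i\in T(x)$ and $\nabla f(x)_i>\nabla f(x)_j$. For even $q$, the working set consists of the $q/2$ candidates with the largest differences $\nabla f(x)_i-\nabla f(x)_j$. In the following example it does not matter whether these pairs are required to be disjoint.

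**Theorem 1.** *For every even $q\ge 2$ there is a problem (1) with $Q=I$, in which all edges of $R$ are parallel to vectors $e_j-e_i$, and an (irrational) starting point from which this selection converges to a non-optimal point.*

The mechanism is the golden-ratio recurrence known from non-terminating runs of the Ford–Fulkerson method [17].

*Proof.* Let $Z\subset\mathbb{R}^3\times\mathbb{R}^3$ consist of all $(a,b)$ with

$$a_i=\sum_{j\ne i}\varphi_{ij},\qquad b_j=-\sum_{i\ne j}\varphi_{ij},\qquad 0\le\varphi_{ij}\le1 .$$

Put $R:=Z^{q/2}\times\{(s,-s)\mid0\le s\le1\}$. This is a Minkowski sum of segments parallel to differences of unit vectors, so its edges have the required form. The coordinates of each factor sum to zero. Hence every candidate pair lies within one factor.

Let $f(x)=\frac12\|x-x^\circ\|_2^2$, where $x^\circ$ equals $-2$ in all $a$-coordinates, $2$ in all $b$-coordinates, and $0$ in the last two coordinates.

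If $(y,-y)\in Z$, then $y$ satisfies the triangle inequalities $y_i\le y_j+y_l$ for $\{i,j,l\}=\{1,2,3\}$, because $a_i\le-b_j-b_l$ on $Z$. Conversely, if $y\in[0,1]^3$ satisfies them, the choice $\varphi_{ij}=(y_i+y_j-y_l)/2$ shows that $(y,-y)\in Z$.

Let $\rho=(\sqrt5-1)/2$, so that $\rho+\rho^2=1$. Start with $s=1$ and with $(y,-y)$ in every copy of $Z$, where $y=(1,\rho,\rho^2)$. Suppose that after $k$ iterations $s=1$ and every copy is in the state $(y,-y)$ with

$$(y_i,y_j,y_l)=(\rho^k,\rho^{k+1},\rho^{k+2}).$$

Within a copy, the gradient has its unique maximum at $a_i$ and its unique minimum at $b_i$. This pair is a candidate, since $y_i>y_j-y_l$. Its gradient difference exceeds $4$, whereas that of the last two coordinates is $2$. So the selection takes exactly the pair $(a_i,b_i)$ from every copy.

The subproblem lowers $y_i$ as far as possible, to $y_j-y_l=\rho^{k+3}$. This completes the induction. The iterates converge to the point with $y=0$ and $s=1$, which is improved by decreasing $s$. □

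The same calculation with the rational start $y=(1,1-1/K,1/K)$, for an integer $K\ge2$, leaves $s=1$ for at least $K-1$ iterations. So rational data do not restore a uniform bound.

### 3.2 General Pairing

**Theorem 2.** *$R$ is pairable if and only if for all $x,y\in R$ there are vectors $d^{ij}$, indexed by the ordered pairs $i\ne j$, such that*

$$y-x=\sum_{i\ne j}d^{ij},\qquad \operatorname{supp}d^{ij}\subseteq\{i,j\},\qquad x+d^{ij}\in R,$$

*and every entry $d^{ij}_k$ lies between $0$ and $y_k-x_k$.*

The proof needs two lemmas. The first is stated in a form that we reuse in Section 5. For $J\subseteq\{1,\dots,m\}$, call a polyhedron *$J$-paired* if each of its cones of feasible directions is generated by vectors with at most two nonzero entries in $J$.

**Lemma 2.** *A $J$-paired polyhedron remains $J$-paired when a bound on a variable $x_k$ with $k\in J$ is added. In particular, every nonempty intersection of a pairable polytope with a box is pairable.*

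*Proof.* By symmetry, consider the bound $x_k\le\beta$. Only the cones at points with $x_k=\beta$ change. Let $d$ be feasible there, so that $d_k\le0$, and write $d$ as a sum of generators of the old cone.

Let $u$ range over the summands with $u_k>0$ and $v$ over those with $v_k<0$. Put $\pi=\sum_uu_k$ and $\nu=\sum_v|v_k|$, so that $\pi\le\nu$. If $\pi=0$ we are done. Otherwise

$$\sum_uu+\sum_vv=\sum_{u,v}\frac{|v_k|u+u_kv}{\nu}+\Big(1-\frac\pi\nu\Big)\sum_vv .$$

Each vector $|v_k|u+u_kv$ vanishes in coordinate $k$. It therefore lies in the new cone and has at most two nonzero entries in $J$. The last claim follows from Lemma 1. □

For $a,b\in\mathbb{R}^m$ define

$$(a\sqcap b)_k:=\operatorname{median}(0,a_k,b_k),\qquad a\sqcup b:=a+b-a\sqcap b .$$

When $a$ and $b$ lie in a common orthant, the next inequality is the submodularity of the support function proved in [15]. We need it across orthants, as in the theory of bisubmodular functions [16].

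**Lemma 3.** *Let $P$ be a pairable polytope and $h(g):=\max_{z\in P}g^\top z$. Then for all $a,b\in\mathbb{R}^m$,*

$$h(a\sqcap b)+h(a\sqcup b)\le h(a)+h(b).$$

*Proof.* Put $w=a\sqcap b$, $u=a-w$ and $v=b-w$.

*Step 1.* Let $e$ be supported in $\{i,j\}$. Since $w_i$ is a median, at least two of the three choices $r=0,a,b$ satisfy $e_ir_i\le e_iw_i$. The same holds for $j$. One choice therefore satisfies both inequalities, and so

$$e^\top w\ge\min\{0,e^\top a,e^\top b\}. \tag{3}$$

(In this step $e_i$ and $e_j$ denote entries of $e$.)

*Step 2.* For $s>0$ and $t\ge0$, let $F(s,t)$ be the face of $P$ maximizing $w+su+tv$. We claim that every edge direction $e$ of this face satisfies

$$(e^\top u)(e^\top v)\le0. \tag{4}$$

Otherwise we may choose the sign of $e$ so that both factors are positive. Then $e^\top w<e^\top a$ and $e^\top w<e^\top b$, and (3) gives $e^\top w\ge0$. Hence $e^\top(w+su+tv)>0$, which is impossible for an edge of $F(s,t)$.

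*Step 3.* Let $M(s,t):=\max\{u^\top z\mid z\in F(s,t)\}$. For fixed $s>0$, this is a step function of $t$ with finitely many pieces. We show that it is nonincreasing. Fix $t_0$ and put $F=F(s,t_0)$.

For $t$ slightly above $t_0$ we have $F(s,t)\subseteq F$, so $M(s,t)\le M(s,t_0)$.

For $t$ slightly below $t_0$, the face $F(s,t)$ consists of the minimizers of $v$ over $F$. From one of its vertices, follow edges of $F$ that strictly increase $u^\top z$ until $u^\top z$ is maximal on $F$. By (4), $v^\top z$ does not increase along this path, so the path stays in $F(s,t)$. Thus $M(s,t)=M(s,t_0)$.

*Step 4.* $M(s,t)$ is the right derivative of $s\mapsto h(w+su+tv)$. Therefore

$$h(w+u+v)-h(w+v)=\int_0^1M(s,1)\,ds\le\int_0^1M(s,0)\,ds=h(w+u)-h(w).$$

Since $w+u=a$, $w+v=b$ and $w+u+v=a\sqcup b$, this is the claim. □

We now rebuild a vector from vectors that each agree with it in only two coordinates. This resembles the use of majority operations by Baker and Pixley [18], and the use of unions of intersections of sets for exchange capacities [16].

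*Proof of Theorem 2.* If the decompositions exist, every $T(x)$ is generated by 2-sparse vectors, and Lemma 1 applies.

Conversely, let $R$ be pairable. Let $P$ be the intersection of $R-x$ with the box having opposite corners $0$ and $y-x$. By Lemma 2, $P$ is pairable. Its support function $h$ is nonnegative because $0\in P$. Lemma 3 thus gives

$$h(a\sqcap b)\le h(a)+h(b)\quad\text{and}\quad h(a\sqcup b)\le h(a)+h(b). \tag{5}$$

Let $P_{ij}:=\{d\in P\mid\operatorname{supp}d\subseteq\{i,j\}\}$, with support function $h_{ij}$. Since $y-x\in P$, it suffices to prove $P\subseteq\sum_{i\ne j}P_{ij}$. This is equivalent to

$$h(g)\le\sum_{i\ne j}h_{ij}(g)\quad\text{for all } g\in\mathbb{R}^m. \tag{6}$$

Fix $g$. In the linear program defining $h_{ij}(g)$, dualize the constraints $d_k=0$ for $k\notin\{i,j\}$. Strong duality yields a vector $p^{ij}$ with

$$p^{ij}_i=g_i,\qquad p^{ij}_j=g_j,\qquad h(p^{ij})=h_{ij}(g).$$

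For each $i$, combine the vectors $p^{ij}$, $j\ne i$, by $\sqcap$ in any order, and call the result $r^i$. By (5),

$$h(r^i)\le\sum_{j\ne i}h_{ij}(g).$$

All the combined vectors have $i$-th entry $g_i$, so $r^i_i=g_i$. Each entry of $a\sqcap b$ lies between $0$ and the corresponding entry of either argument. Hence $r^i_j$ lies between $0$ and $g_j$ for every $j$.

For two vectors in a common orthant, $\sqcup$ chooses in each coordinate the entry of larger modulus. Consequently $r^1\sqcup\dots\sqcup r^m=g$. Now (5) gives $h(g)\le\sum_ih(r^i)$, which proves (6). □

### 3.3 Selection Algorithm

**Definition 3.** The *effective violation* of a set $B$ at $x\in R$ is

$$V_B(x):=\max\big\{-\nabla f(x)^\top d-\tfrac L2\|d\|_1^2\ \big|\ x+d\in R,\ \operatorname{supp}d\subseteq B\big\}.$$

We write $V_{ij}$ for $V_{\{i,j\}}$.

This is a score of Gauss–Southwell-q type [9], measured in the 1-norm as in [12]. It is nonnegative. By (2), every working set containing $B$ has gain at least $V_B(x)$. Evaluating $V_{ij}$ is a convex problem in two variables, which needs only $L$, two gradient entries and a planar section of $R$.

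In the setting of Sec. 3.1, let $L>0$ and let $(i,j)$ be a candidate with gradient difference $\delta$. Then $V_{ij}\le\delta^2/(8L)$, with equality if $x+\frac{\delta}{4L}(e_j-e_i)\in R$. So the most violating pair maximizes $V_{ij}$ whenever it has this much room.

**Algorithm 2.** Fix one of the following rules, and use it to choose a pair at $x\in R$.

- **(G)** Choose any pair whose effective violation is at least half of the maximum over all pairs.
- **(S)** Draw $i$ uniformly at random, and choose $j\ne i$ maximizing $V_{ij}(x)$.
- **(U)** Draw a pair uniformly at random.

Return any working set containing the chosen pair.

Rule (S) examines $m-1$ pairs, as does the selection of Fan, Chen and Lin [19], but its first index is random. Rule (U) is studied in [10] for one linear equation.

## 4 Convergence of the decomposition method

To each rule we attach a norm, written without subscript:

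$$\|d\|^2:=\begin{cases}2\|d\|_1^2&\text{for (G)},\\ 4m\|d\|_2^2&\text{for (S)},\\ m^2\|d\|_2^2&\text{for (U)}.\end{cases}$$

Distances in this section refer to that norm. Let $D:=\max_{x\in R}\operatorname{dist}(x,X^*)$, which is at most the diameter of $R$. Put $\Delta_k:=\mathbb{E}f(x^k)-f^*$. For (G), no expectation is needed.

**Theorem 3.** *Let $R$ be pairable, $Q$ positive semi-definite and $x^0\in R$. Run Algorithm 1 with the selection of Algorithm 2.*

*(a) For $0<\varepsilon<\Delta_0$, we have $\Delta_k\le\varepsilon$ whenever*

$$k\ \ge\ 8m^2\ln\frac{\Delta_0}{\varepsilon}+\frac{4LD^2}{\varepsilon}.$$

*(b) There is a $\mu>0$, in general depending on $f$ and $R$, with $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $R$. For every such $\mu$,*

$$\Delta_k\le\Big(1-\frac1{8\max\{m^2,L/\mu\}}\Big)^k\Delta_0 .$$

*(c) If $Q$ is positive definite with smallest eigenvalue $\lambda$, then (G) and (S) reach $\Delta_k\le\varepsilon$ within $O\big((m^2+mL/\lambda)\log(\Delta_0/\varepsilon)\big)$ iterations. Rule (U) does so within $O\big(m^2(L/\lambda)\log(\Delta_0/\varepsilon)\big)$ iterations. The implied constants are absolute.*

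For C-SVC we have $D^2=O(m^2C^2)$ under (G) and (S). The term in $1/\varepsilon$ then has the quadratic dependence on $m$ known for box-type regions [7]. For the polymatroid of the introduction, (G) has $D^2\le8(\sum_k\omega_k)^2$, whatever the number of facets.

### 4.1 Technical Lemmata

**Lemma 4.** *Let $x+d^l\in R$ and $\operatorname{supp}d^l\subseteq B_l$ for $l=1,\dots,n$, where $x\in R$. Put $r=\sum_l\|d^l\|_1$. Then for $0\le\tau\le1/(2n)$,*

$$\max_lV_{B_l}(x)\ \ge\ -\tau\,\nabla f(x)^\top\sum_ld^l-L\tau^2r^2 .$$

*Proof.* We may assume $r>0$. The weights

$$w_l:=\frac1{2n}+\frac{\|d^l\|_1}{2r}$$

sum to one, and $\tau/w_l\le1$. So the step $(\tau/w_l)d^l$ is feasible, and

$$w_lV_{B_l}(x)\ \ge\ -\tau\nabla f(x)^\top d^l-\frac{L\tau^2\|d^l\|_1^2}{2w_l}\ \ge\ -\tau\nabla f(x)^\top d^l-L\tau^2r\|d^l\|_1 .$$

Summing over $l$ proves the lemma. □

**Lemma 5.** *Let $R$ be pairable, $x,y\in R$ and $0\le t\le1/(4m^2)$. The pair chosen by Algorithm 2 satisfies*

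$$\mathbb{E}\,V_{ij}(x)\ \ge\ -t\,\nabla f(x)^\top(y-x)-Lt^2\|y-x\|^2 .$$

*Proof.* Take the $M=m(m-1)$ vectors $d^{ij}$ of Theorem 2. Their signs agree in each coordinate, so

$$\sum_{i\ne j}|d^{ij}_k|=|y_k-x_k|\quad\text{for every } k. \tag{7}$$

*Rule (G).* Apply Lemma 4 to all these vectors with $\tau=2t$. By (7), $r=\|y-x\|_1$. Halving the resulting bound gives the claim.

*Rule (S).* Assign each $d^{ij}$ to one of the indices $i,j$ at which its modulus is largest. An index $k$ receives at most $2(m-1)$ vectors. By (7), their 1-norms sum to at most $2|y_k-x_k|$. Let $s^k$ be the sum of these vectors. Lemma 4 with $\tau=mt$ gives

$$\max_{j\ne k}V_{kj}(x)\ \ge\ -mt\,\nabla f(x)^\top s^k-4Lm^2t^2|y_k-x_k|^2 .$$

This also holds if $k$ receives no vector. Now average over $k$ and use $\sum_ks^k=y-x$.

*Rule (U).* The steps $Mt\,d^{ij}$ are feasible, so

$$\mathbb{E}\,V_{ij}(x)\ \ge\ -t\,\nabla f(x)^\top(y-x)-\tfrac L2Mt^2\sum_{i\ne j}\|d^{ij}\|_1^2 .$$

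Sparsity and (7) give $\sum\|d^{ij}\|_1^2\le2\sum\|d^{ij}\|_2^2\le2\|y-x\|_2^2$. □

### 4.2 Convergence Proof

Apply Lemma 5 at $x^k$, with $y$ a nearest optimal solution. By convexity, $-\nabla f(x^k)^\top(y-x^k)\ge f(x^k)-f^*$. The gain is at least the effective violation of the chosen pair. Taking expectations yields

$$\Delta_{k+1}\le(1-t)\Delta_k+Lt^2\,\mathbb{E}\operatorname{dist}(x^k,X^*)^2\qquad\text{for } 0\le t\le\frac1{4m^2}. \tag{8}$$

(a) Choose $t=\min\{1/(4m^2),\ \Delta_k/(2LD^2)\}$, omitting the second term if $LD^2=0$. Then (8) gives $\Delta_{k+1}\le(1-t/2)\Delta_k$. As long as the errors are positive, each iteration therefore satisfies

$$\ln\Delta_{k+1}\le\ln\Delta_k-\frac1{8m^2}\qquad\text{or}\qquad\frac1{\Delta_{k+1}}\ge\frac1{\Delta_k}+\frac1{4LD^2}.$$

The sequence $(\Delta_k)$ is nonincreasing. If $\Delta_k>\varepsilon$, then fewer than $8m^2\ln(\Delta_0/\varepsilon)$ of the first $k$ iterations are of the first kind, and at most $4LD^2/\varepsilon$ are of the second kind. This proves (a).

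(b) The existence of $\mu$ is standard, and we recall the argument. Fix $x^*\in X^*$. For $x\in R$,

$$f(x)-f^*=\nabla f(x^*)^\top(x-x^*)+\tfrac12\|Q^{1/2}(x-x^*)\|_2^2,$$

and both terms are nonnegative. So $X^*$ is cut out of $R$ by the equations $\nabla f(x^*)^\top(x-x^*)=0$ and $Q^{1/2}(x-x^*)=0$. Since $R$ is bounded, the squared residual of these equations is at most a constant times $f(x)-f^*$. By Hoffman's theorem [20], the distance to the solution set of a feasible linear system is at most a constant times the residual. This gives $\mu>0$.

Now (8) implies $\Delta_{k+1}\le(1-t+2Lt^2/\mu)\Delta_k$. Choose $t=1/(4\max\{m^2,L/\mu\})$.

(c) The displayed identity gives $f(x)-f^*\ge\frac\lambda2\|x-x^*\|_2^2$. Hence (b) applies with $\mu=\lambda/(4m)$ for (G) and (S), and with $\mu=\lambda/m^2$ for (U). □

### 4.3 Sharpness

For rule (G) with working sets of size two, both terms in Theorem 3(a) are needed, apart from constants and the logarithm.

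*The term in $m^2$.* Consider the complete bipartite network with $\lfloor m/2\rfloor$ sources, $\lceil m/2\rceil$ sinks and unit capacities. The node balances of its flows form the pairable polytope $R=\sum_{i,j}[0,e_j-e_i]$, where $i$ runs over the sources and $j$ over the sinks. Let $f$ be the negative total flow, so that $L=0$. Then $V_{ij}$ is the maximum residual flow from source $i$ to sink $j$, and all other pairs have violation zero.

Start at $0$ and saturate the arcs one at a time, source by source. Finished sources have no outgoing residual arcs, and untouched sources have no incoming ones. So the last arc of a residual path from $i$ to $j$ leaves either $i$ or the current source. Hence every $V_{ij}$ is at most $2$, and the next pair in the order has gain exactly $1$.

This is therefore a valid run of (G), and it needs $\Omega(m^2)$ iterations to halve the error. The same polytope shows that Theorem 2 can require $\lfloor m^2/4\rfloor$ summands, since each pair step from $0$ carries at most one unit of flow.

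*The term in $LD^2/\varepsilon$.* The usual sparsity argument applies [21]. Minimize $\frac12\|x\|_2^2$ over the standard simplex, starting at $e_1$, with $m\ge1/\varepsilon$. Here $LD^2\le8$. After $k$ pair steps at most $k+1$ entries are nonzero, so the error is at least $\frac1{2(k+1)}-\frac1{2m}$. Every selection thus needs $k+1\ge1/(3\varepsilon)$.

## 5 Working sets of size three

Lemma 1 holds for every $q$, so one might expect Theorem 3 to do so as well. It fails already for $q=3$.

**Theorem 4.**

*(a) For every $K\in\mathbb{N}$ there are a 3-certifiable polytope in $[0,4]^4$, a linear objective and a starting point with error less than $1$, with the following property. Every sequence of feasible points from this start that never increases $f$, and changes at most three coordinates per step, has error greater than $1/2$ after $K$ steps.*

*(b) For every $n\ge1$ there are a problem (1) over a 3-certifiable polytope in $[-4,4]^9$ with $L=1$, and a starting point with error less than $2$, all described by $O(n^4)$ bits, with the following property. If Algorithm 1 always selects a triple with at least half of the largest effective violation, or at least half of the largest gain, among all triples, then its error exceeds $3/4$ after $4^{n-1}$ iterations.*

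The polytope imitates the region under a Cobb–Douglas function $w=(z_1z_2z_3)^\gamma$. At the origin of that region, $w$ can be raised only by changing all four variables. The difficulty is to approximate this behaviour with edges that change at most two of the $z_i$. We do so by constructing a dual function.

### 5.1 Technical Lemmata

Fix $N\ge2$, and put $\alpha=1/10$, $\theta=1/(1+\alpha)$ and $\Omega=[1,2^N]^3$. Note that $\theta^3>3/4$ and $\theta^{15}<1/4$.

For $a,b\in[0,1]$ let

$$\psi(a,b):=2\max\{a+b-1,0\}-\min\{a,b\}.$$

For $r\in[0,1]^3$, with two smallest entries $r_{(1)}$ and $r_{(2)}$, let

$$W(r):=1+\alpha\sum_ir_i+\alpha^2\sum_{i<j}\psi(r_i,r_j)+\alpha^3\psi(r_{(1)},r_{(2)}).$$

Define $G$ on $\Omega$ cell by cell. For $\ell\in\{0,\dots,N-1\}^3$ and $t_i=2^{\ell_i}(2-r_i)$, put

$$G(t):=\theta^{\ell_1+\ell_2+\ell_3+3}\,W(r).$$

**Lemma 6.** *$G$ is well defined, positive, convex and piecewise affine. Its partial derivatives lie in $[-1,0]$, and*

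$$G(2^{\ell_1},2^{\ell_2},2^{\ell_3})=\theta^{\ell_1+\ell_2+\ell_3}\qquad\text{for }\ell\in\{0,\dots,N\}^3.$$

*Each maximal domain on which $G$ is affine is described by linear inequalities with 2-sparse normals.*

*Proof.* We have $\psi(a,0)=0$ and $\psi(a,1)=a$. It follows that $W(r_1,r_2,1)=(1+\alpha)W(r_1,r_2,0)$, and likewise in the other coordinates. So the definitions agree on common faces of cells, and the values at the grid points are as stated.

$W$ is affine on the regions cut out by the planes $r_i=r_j$ and $r_i+r_j=1$. The partial derivatives of each $\psi$-term lie in $[-1,2]$. Hence

$$0.079=\alpha-2\alpha^2-\alpha^3\ \le\ \partial_iW\ \le\ \alpha+4\alpha^2+2\alpha^3=0.142 .$$

This gives $W\ge1$ and the bounds on $\partial_iG=-\theta^{\ell_1+\ell_2+\ell_3+3}\,2^{-\ell_i}\,\partial_iW$.

A continuous piecewise affine function on a box is convex if it is locally convex at all interior points that lie on just one dividing plane. Indeed, it is then convex on generic segments, and by continuity on all segments. There are two kinds of plane to check.

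- Cross a plane $r_i=r_j$ or $r_i+r_j=1$ by increasing $r_i$. Then $\partial_i\psi(r_i,r_j)$ jumps up by at least $1$. The other terms of order $\alpha^2$ are locally affine, and the derivative of the last $\psi$-term changes by at most $3$. So $\partial_iW$ jumps by at least $\alpha^2-3\alpha^3>0$.
- Cross a cell boundary by increasing $t_i$. The modulus of the negative number $\partial_iG$ is multiplied by at most $\frac\theta2\cdot\frac{0.142}{0.079}<1$. So $\partial_iG$ increases.

Thus $G$ is convex. Its maximal affine domains are convex polytopes whose facets lie in dividing planes or in the boundary of $\Omega$. All these planes have 2-sparse normals. □

Now define

$$R_N:=\{(z,w)\in[0,1]^3\times\mathbb{R}\mid 0\le w\le G(t)+t^\top z\ \text{ for all } t\in\Omega\},$$

$$f_N(z,w):=2(z_1+z_2+z_3)-w .$$

**Lemma 7.** *$R_N$ is a 3-certifiable polytope in $[0,4]^4$ that contains the origin. It is described by $O(N^3)$ inequalities with rational coefficients of $O(N)$ bits. The minimum of $f_N$ over $R_N$ is $-\theta^3$.*

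*Proof.* It suffices to impose the constraint for those $t$ that are vertices of the regions used above. These have $r\in\{0,\frac12,1\}^3$, which gives the size of the description. The constraint for $t=(1,1,1)$ gives $w\le4$. The origin is feasible because $G>0$.

Let $J$ be the set of the three $z$-coordinates. We show that the polyhedron

$$H:=\{(z,w)\in\mathbb{R}^4\mid w\le G(t)+t^\top z\ \text{ for all } t\in\Omega\}$$

is $J$-paired. At interior points there is nothing to prove. At a boundary point $(z,w)$, let $S$ be the set of minimizers of $G(t)+t^\top z$. The cone of feasible directions is

$$\Big\{(d,\omega)\ \Big|\ \omega\le\min_{t\in S}t^\top d\Big\}.$$

The set $S$ is a face of a maximal affine domain of $G$. By Lemma 6, it has a description $S=\{t\mid a_l^\top t\ge\beta_l\text{ for all }l\}$ with 2-sparse vectors $a_l$. Each $(a_l,\beta_l)$ belongs to the cone.

By linear programming duality, every $d$ can be written as $\sum_l\lambda_la_l$ with $\lambda_l\ge0$ and $\sum_l\lambda_l\beta_l=\min_{t\in S}t^\top d$. So the vectors $(a_l,\beta_l)$ and $(0,-1)$ generate the cone, and $H$ is $J$-paired.

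By Lemma 2, the bounds $0\le z\le1$ preserve this property. The bound $w\ge0$ does too: where it is active, no constraint of $H$ is active, so the cone is generated by signed unit vectors. All cones of $R_N$ are therefore generated by 3-sparse vectors, and Lemma 1 applies.

The constraint for $t=(2,2,2)$ says that $f_N\ge-\theta^3$. Let $-z$ be the gradient of an affine piece of $G$ at $(2,2,2)$. Then $z\in[0,1]^3$, and $(2,2,2)$ minimizes $G(t)+t^\top z$. Hence $w=\theta^3+2(z_1+z_2+z_3)$ is feasible and attains the bound. □

### 5.2 Proof of the Lower Bounds

Write $s=z_1+z_2+z_3$. Taking $t_i=2^\ell$ and the other two entries of $t$ equal to $1$, we see that every point of $R_N$ satisfies

$$w\le\theta^\ell+2^\ell z_i+s\qquad(i=1,2,3;\ \ell=0,\dots,N). \tag{9}$$

(a) Let $N=30^K$, and minimize $f_N$ over $R_N$ from the origin. Every point of the sequence has $f_N\le0$, that is, $s\le w/2$.

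Suppose the current point has $w\le4^{-30j}$ for an integer $j$ with $1\le j\le N/30$. We claim that the next point $(z',w')$ has $w'\le4^{-j}$. This is clear if $w$ is unchanged. Otherwise some $z_i\le4^{-30j}$ is unchanged, and (9) with $\ell=30j$ gives

$$w'\le\theta^{30j}+2^{-30j}+w'/2 .$$

Thus $w'\le4\theta^{30j}\le4\cdot16^{-j}\le4^{-j}$.

By induction, $w\le1/4$ after $K$ steps. Then $f_N\ge-1/4$, whereas the optimal value is below $-3/4$.

(b) Let $N=30(n+1)$ and $\eta=2^{-n}$, so that $\theta^N<\eta^4/16$. Put

$$u=(1,\eta,\eta,0,0),\qquad v=(1,0,0,\eta,\eta),\qquad Y=\{au+bv\mid|a|,|b|\le1\}.$$

Minimize $f_N(z,w)+\frac12\|y\|_2^2$ over $R_N\times Y$. The edges of this product are 3-sparse, and $L=1$. With $\rho=1/(1+2\eta^2)$, start at $(z,w)=0$ and $y=u-\rho v$. The initial error is $\theta^3+\frac12(1/\rho-\rho)<2$.

A vector $au+bv$ with $ab\ne0$ has at least four nonzero entries. So the only triples that can change $y$ are $\operatorname{supp}u$ and $\operatorname{supp}v$.

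Consider any other triple while $(z,w)=0$. It leaves $w$ or some $z_i$ at zero. In the first case $f_N$ cannot decrease. In the second case, (9) with $\ell=N$ gives $f_N\ge-\theta^N$. So its gain and its effective violation are below $\eta^4/16$.

We have $\|u\|_2^2=\|v\|_2^2=1/\rho$ and $u^\top v=1$. Alternating exact steps along $u$ and $v$ therefore stay in $Y$ and produce

$$y^k=(-\rho)^k(u-\rho v)\quad(k\text{ even}),\qquad y^k=(-\rho)^k(v-\rho u)\quad(k\text{ odd}).$$

At $y^k$, the derivative along one of the two vectors is zero, so its triple has gain zero. For $k\le4^{n-1}$, the derivative along the other vector has modulus

$$\sigma_k=\rho^k(1/\rho-\rho)\ \ge\ (1-2k\eta^2)\,2\eta^2\ \ge\ \eta^2 .$$

The exact step along this vector has coefficient $\rho\sigma_k\ge\sigma_k/4$ in modulus, so the descent step with coefficient $\sigma_k/4$ is feasible. Since $\|u\|_1=\|v\|_1\le2$, this triple has effective violation, and hence gain, at least

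$$\sigma_k^2/4-\sigma_k^2/8\ \ge\ \eta^4/8 .$$

This is more than twice the value of every other triple. By induction, the selection is forced to alternate between $\operatorname{supp}u$ and $\operatorname{supp}v$ for the first $4^{n-1}$ iterations. Meanwhile $(z,w)$ stays at the origin, and the error is at least $\theta^3>3/4$. □

## 6 Final remarks and open problems

For working sets of size two, the question of [1] about where the decomposition method applies now has a quantitative answer on polytopes. Either pairs fail to certify optimality for some objective, or the method satisfies the bounds of Theorem 3. No intermediate case exists. For triples there are intermediate cases, in which every non-optimal point can be improved but no uniform bound holds. Repeating the coordinate $w$ of $R_N$ so that it occurs $q-2$ times extends Theorem 4(a) to every $q\ge3$, in dimension $q+1$.

The proof of Theorem 3(a) uses only convexity and inequality (2). It therefore applies to all convex objectives whose gradient is $L$-Lipschitz from the 1-norm to the maximum norm. Our rates concern Algorithm 2 above. They are not rates for the unchanged selection of [1], which by Theorem 1 does not converge on the whole class.

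Three questions remain open.

1. Can the term $m^2$ be reduced when the pair with the exactly largest effective violation is selected? The example in Sec. 4.3 uses the factor $1/2$ allowed in rule (G).
2. Does a fixed cyclic order of the pairs admit a bound independent of the polytope?
3. On 3-certifiable rational polytopes, does Algorithm 1 with random triples have a bound polynomial in the input length and $1/\varepsilon$, for bounded $L$ and diameter? Theorem 4(b) excludes this only for greedy selections.
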